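# Optimal Statistical Error from a Single Run of an Underdamped Langevin Integrator

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a fixed time step, the time average of a Langevin integrator converges to the wrong value. We determine how accurately the true ensemble average can be recovered from the same run by an arbitrary estimator, with no further gradient evaluations. For potentials of class $C^s$ that are unknown on a bounded region, we find the minimax mean square error up to logarithms, in every dimension $d$ and uniformly in the level of gradient noise. For $s=3$ and $N$ iterations, it is $N^{-\min\{1,\,24/(d+8)\}}$ with stochastic gradients and $N^{-\min\{(d+4)/d,\;24(d+2)/(d(d+4))\}}$ with deterministic gradients. The rates do not depend on the order of the integrator. The Monte Carlo exponent $1$ is attainable exactly when $d\le16$ and $d\le22$, respectively. For $d\ge145$, no choice of time step attains it.

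**Keywords** underdamped Langevin dynamics, statistical error, bias removal, minimax rate

**MSC2020** 65C30, 60H35, 62G05

## 1 Introduction

A basic task in molecular simulation and Bayesian inference is to compute the average $\pi(f)$ of a test function under the distribution $\pi\propto e^{-U}$ on $\mathbb R^d$. A common method discretizes the underdamped Langevin dynamics
$$
\dot x_t=v_t,\qquad \dot v_t=-\nabla U(x_t)-\gamma v_t+\sqrt{2\gamma}\,\dot B_t
$$
with time step $h$, and averages $f$ over $N$ iterations.

Ye and Zhou [1] bound the mean square error of this time average, which they call the *statistical error*. For a strongly convex $U\in C^3$ and large damping, they obtain $\mathcal O(h^{2p}+\frac1{Nh})$ for integrators of strong order $p$. For the stochastic gradient Euler–Maruyama and UBU integrators they obtain $\mathcal O(h^2+\frac1{Nh})$. At fixed $h$, neither bound tends to zero.

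The time average discards the $N$ gradients that were evaluated along the way. This suggests a question: *how much of the statistical error belongs to the estimator, and how much to the run?* Let $\mathcal R(N,h,\sigma)$ be the smallest worst-case mean square error of any estimator computed from the recorded positions, velocities and gradients. Here $\sigma\in[0,1]$ is the size of the gradient noise, and $U$ ranges over a class of $C^s$ potentials, $s\ge3$. Our results are summarized below and stated precisely in Sections 5 and 6.

**Theorems 1 and 2.** For each sufficiently small fixed $h$, and uniformly in $\sigma$, the error $\mathcal R(N,h,\sigma)$ equals, up to powers of $\log N$,
$$
\Psi(N,\sigma)=\frac{\sigma^2}{N}+\Big(\frac{\sigma^2}{N}\Big)^{\frac{8s}{d+4s-4}}+N^{-1-\frac{2s-2}{d}}+N^{-\frac{8s(d+2s-4)}{d(d+4s-8)}}.\tag{1}
$$

For the smoothness $s=3$ assumed in [1], this is $N^{-r}$ with $r$ as follows.

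| Gradients | Optimal exponent $r$ | $r\ge1$ if and only if |
|---|---|---|
| stochastic, $\sigma>0$ fixed | $\min\{1,\frac{24}{d+8}\}$ | $d\le16$ |
| deterministic, $\sigma=0$ | $\min\{\frac{d+4}{d},\frac{24(d+2)}{d(d+4)}\}$ | $d\le22$ |

**Theorem 3.** If $d>2s$, then uniformly in small $h$ and up to logarithms,
$$
\mathcal R(N,h,\sigma)\gtrsim h^{6s}N^{-8s/d}+(1+Nh)^{-\frac{d+2s}{d-1}}.
$$

Thus the bias can always be removed after the run, and the Euler–Maruyama integrator is as informative as UBU at the level of rates. In high dimension, however, every estimator faces a tradeoff of the form found in [1], between a power of $h$ and the inverse simulated time.

There are two main approaches to the bias in the literature. The first analyzes or modifies the sampler. The first-order bias of stochastic gradient UBU is studied in [2, 3, 4]. Variance reduction [2] and noise correction [5] raise the order, and [5] obtains the error $\mathcal O(h^4+\frac1{Nh})$. Rejection sampling gives high accuracy even with stochastic queries [6]. The oracle lower bounds of [6, 7, 8] concern algorithms that place their queries freely in order to produce a sample.

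The second approach keeps the run and corrects the average using the gradients. It includes control functionals [9], Stein importance weights [10, 11] and their combination [12]. These methods can reach or exceed the Monte Carlo rate when $f$ belongs to a kernel space built from $\nabla U$. Theorem 2 applies to all such corrections, and Theorem 1 shows what is possible under finite smoothness alone. We know of no earlier minimax result for this problem.

Our tools come from nonparametric statistics. Changes of rate for quadratic functionals go back to [13, 14], and we use a higher-order expansion as in [15, 16]. The second exponent in (1) is the one this theory suggests when a derivative is observed. The third is Bakhvalov's exponent [17] for a $C^{s-1}$ integrand. Differences at nearby points are used for variance estimation in [16, 18]. The fourth exponent appears to be new. It arises because the unresolved part of the *Hessian* acts as noise, even though the observations are exact.

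The results have three limitations. The upper bound assumes that $U$ is known outside a bounded region; the lower bounds extend automatically to larger classes. The estimator is not designed for computational efficiency, and its constants depend on $d$ and $h$. Finally, we do not claim that Theorem 3 is sharp.

Section 2 gives the setting and the main ideas. Section 3 compares a run with gradients at independent points. Section 4 estimates the potential and its low-order functionals. Sections 5 and 6 prove the upper and lower bounds.

## 2 Setup and main ideas

### 2.1 Notations

**Domain.** Let $Q=[0,1]^d$ and $Q_0=[\frac14,\frac34]^d$. Any other pair of nested cubes would only change constants. Functions supported inside $Q$ are also regarded as functions on the torus.

**Constants.** The constants $c,C>0$ never depend on $N$, $\sigma$ or the unknown potential. They may depend on $h$ unless stated otherwise. We write $A\lessapprox B$ for $A\le C(\log N)^CB$. The sample size $n$ below is always comparable to $N$. An event has *overwhelming probability* if its complement has probability $\mathcal O(n^{-A})$ for every $A$.

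**Scales.** Define $\tau,\varepsilon,\rho,\delta$ by
$$
\tau=\max\{\sigma,n^{-(s-1)/d}\},\qquad \varepsilon^2=\frac{\tau^2}{n}=\rho^{d+2s-2},
$$
$$
\delta_0=n^{-\frac{2d+4s-8}{d(d+4s-8)}},\qquad \delta_1=\Big(\frac{\sigma^2}{n}\Big)^{\frac2{d+4s-4}},\qquad \delta=\max\{\delta_0,\delta_1\}.
$$
Then $\Psi(n,\sigma)\asymp\varepsilon^2+\delta^{4s}$. We have $\rho\ge n^{-1/d}$ and $\rho^{s-1}\le\tau$, with equality in both if $\tau>\sigma$. Put $t_0=d/(d+4s-8)<1$. If $\tau>\sigma$, then $\delta_0=\rho^{1+t_0}$. If $\tau=\sigma$, then $\delta_1=\rho^{1+d/(d+4s-4)}$. Each of these identities holds with $\le$ in the other case. Consequently
$$
\delta=\rho^{1+t}\quad\text{for some }0<t\le t_0.\tag{2}
$$

### 2.2 Assumptions

Fix an integer $s\ge3$ and constants $\gamma,M>0$.

**A1** The reference potential $U_*\in C^s(\mathbb R^d)$ is known, has bounded Hessian, and satisfies $x\cdot\nabla U_*(x)\ge m|x|^2-C_0$ with $m>0$.

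**A2** The potential is $U=U_*+u$, where $u$ is an unknown member of
$$
\mathcal U=\{u\in C^s(\mathbb R^d):\ \operatorname{supp}u\subset Q_0,\ \|u\|_{C^s}\le M\}.
$$

**A3** The test function $f\in C^s(\mathbb R^d)$ has polynomial growth and is not constant on $Q_0$.

**A4** A gradient evaluation at $x$ returns $\nabla U(x)+\eta$. Given the past, the law of $\eta$ depends only on $x$, is centered, and satisfies
$$
\mathbb E\exp\frac{|\eta|^2}{C_1\sigma^2(1+|x|^2)}\le2 .
$$
The level $\sigma\in[0,1]$ is known, and $\sigma=0$ means $\eta=0$.

Assumption **A4** covers Gaussian noise and the stochastic gradients of [1]. If $U_*$ is strongly convex and $M$ is small, all potentials in **A2** are uniformly strongly convex.

We write $\pi_u\propto e^{-U_*-u}$ and $\theta(u)=\pi_u(f)$. The *record* of a run is $(X_k,V_k,b_k)_{k<N}$, where $b_k$ is the gradient evaluated at $X_k$.

**Definition 1.** With noise $\eta\sim\mathcal N(0,\sigma^2I_d)$, the *optimal statistical error* is
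$$
\mathcal R(N,h,\sigma)=\inf_{\hat\theta}\ \sup_{u\in\mathcal U}\ \mathbb E\big[(\hat\theta-\theta(u))^2\big],
$$
where $\hat\theta$ ranges over functions of the record.

Randomized estimators may be allowed, since averaging over their randomness does not increase the error.

### 2.3 Main idea of the estimate

1. Each query point has a known Gaussian density given the past. By rejection sampling in both directions, a run is worth between $cN$ and $CN$ gradients at independent uniform points.
2. From these we build $\hat u$ such that $D=u-\hat u$ has size $\rho^s$. We expand $e^{-D}$ to third order and estimate each term.
3. The critical term is a weighted integral of $D^2$. Gradients at isolated points reveal the slope of an oscillation, but not its wavelength, and hence not its height. Oscillations at scale $\delta$ can only be measured through pairs of points at distance about $\delta$.
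4. There are about $n^2\delta^d$ such pairs. In each, the difference of the gradients contains a signal of size $\delta^{s-1}$ and a disturbance of size $\sigma+\rho^{s-2}\delta$. Detecting the resulting change of variance requires
$$
n^2\delta^d\Big(\frac{\delta^{s-1}}{\sigma+\rho^{s-2}\delta}\Big)^4\gtrsim1.
$$
Undetected oscillations change $\theta$ by about $\delta^{2s}$.

## 3 Numerical integrator and scattered gradients

We start from $Z_0=(X_0,V_0)\sim\mathcal N(0,I_{2d})$ and consider the two integrators of [1].

**Definition 2.** The *Euler–Maruyama integrator* is
$$
X_{k+1}=X_k+hV_k,\qquad V_{k+1}=(1-\gamma h)V_k-hb_k+\sqrt{2\gamma h}\,\xi_k,\tag{EM}
$$
with independent standard Gaussian vectors $\xi_k$. The *UBU integrator*, written from one gradient evaluation to the next, is
$$
\begin{aligned}
X_{k+1}&=X_k+\tfrac{1-e^{-\gamma h}}{\gamma}(V_k-hb_k)+\sqrt{2\gamma}\int_0^h\tfrac{1-e^{-\gamma(h-t)}}{\gamma}\,dB_{kh+t},\\
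V_{k+1}&=e^{-\gamma h}(V_k-hb_k)+\sqrt{2\gamma}\int_0^he^{-\gamma(h-t)}\,dB_{kh+t}.
\end{aligned}\tag{UBU}
$$

Given this record, the intermediate states of UBU have a law independent of $u$, so they carry no further information.

Let $\mathcal G_k$ be generated by $(X_j,b_j)_{j\le k}$ for (EM), and by $(X_j,V_j,b_j)_{j\le k}$ for (UBU). The record is $\mathcal G_N$-measurable. In both cases, $X_k$ given $\mathcal G_{k-1}$ has an isotropic Gaussian density $q_k$ with deterministic variance. This density is computable from the past without knowing $u$, and
$$
\|q_k\|_\infty\le Ch^{-3d/2},\tag{3}
$$
with $C$ independent of $h\le1$. The law of the record involves $u$ only through the conditional laws of the $b_k$.

**Lemma 1.** Assume **A1**, **A2**, **A4**. There are $h_0\in(0,1]$ and a function $\mathcal H\ge1$, comparable to $1+|z|^2$, such that for $h\le h_0$,
$$
\mathbb E[\mathcal H(Z_{k+1})\mid Z_k]\le(1-ch)\mathcal H(Z_k)+Ch.
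$$
The constants do not depend on $h$. In particular, $\sup_k\mathbb E|Z_k|^2\le C$.

**Definition 3.** A *scattered sample* of size $n$ consists of independent pairs $(y_i,g_i)$, where $y_i$ is uniform on $Q$ and $g_i=\nabla u(y_i)+\eta_i$, with noise as in **A4**.

**Lemma 2.** Assume **A1**, **A2**, **A4**, and fix $h\le h_0$. There are randomized procedures, independent of $u$, with the following properties.

1. The first turns the record into a scattered sample of size $\lfloor cN\rfloor$, with total variation error at most $Ce^{-cN}$.
2. For Gaussian noise, the second turns a scattered sample of size $\lceil CN\rceil$ into the record, with total variation error at most $1/10$.

The first procedure is a form of Nummelin splitting [19]. Both lemmas are proved in the Appendix.

## 4 Estimate of the potential function

Throughout this section we assume **A2** and **A4**, and use five independent scattered samples of size $n$, called batches.

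### 4.1 Reconstruction from gradients

Fix an even smooth function $0\le\varphi\le1$, equal to $1$ on the unit ball and supported in the ball of radius $2$. For $\Lambda\ge1$, let $\Pi$ be the Fourier multiplier $\varphi(\nu/\Lambda)$, $\nu\in\mathbb Z^d$. Put $\alpha_0=0$ and
$$
\alpha_\nu=\frac{\varphi(\nu/\Lambda)\,\nu}{2\pi i|\nu|^2},\qquad
\Gamma(x,y)=-(y\cdot\mathbf e_1)\mathbf e_1+\sum_{\nu}\alpha_\nu e^{2\pi i\nu\cdot(x-y)}.
$$
The kernel $\Gamma$ is real. For $D$ supported in $Q_0$, integration by parts gives
$$
\int_Q\Gamma(x,y)\cdot\nabla D(y)\,dy=\Pi D(x).
$$
Write $\langle\nu\rangle=1+|\nu|$ and $S_a=\sum_{|\nu|\le3\Lambda}\langle\nu\rangle^{-a}$. All our cutoffs are at most polynomial in $n$, so $S_a\lessapprox1+\Lambda^{d-a}$. By Parseval's identity,
$$
|\Gamma|\le CS_1,\qquad \int|\Gamma(x,y)|^2dy\le CS_2,\qquad
\Big\|\int g(x)\Gamma(x,\cdot)\,dx\Big\|_2^2\le C\sum_{|\nu|\le2\Lambda}\frac{|\hat g(\nu)|^2}{\langle\nu\rangle^2}.\tag{4}
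$$
Given $\hat u\in\mathcal U$ and a fresh batch, form the residuals $r_i=g_i-\nabla\hat u(y_i)$. Then
$$
\hat D(x)=\frac1n\sum_{i=1}^n\Gamma(x,y_i)\cdot r_i\tag{5}
$$
is an unbiased estimator of $\Pi(u-\hat u)(x)$.

**Lemma 3.** From two batches one can construct $\hat u\in\mathcal U$ such that, with overwhelming probability, $D=u-\hat u$ satisfies $\|D\|_\infty\lessapprox\rho^s+\varepsilon$. If $d\ge2$, then on the same event
$$
\|\nabla^jD\|_\infty\lessapprox\rho^{s-j},\qquad0\le j\le s.\tag{6}
$$

### 4.2 Quadratic and cubic functionals

Let $d\ge3$, and condition on a $\hat u$ satisfying (6). Let $G$ be a known function on the torus with $\|G\|_{C^s}\le C$, and set $T_j=\int GD^j$. Define the matrix kernels
$$
A(y,y')=\int G(x)\Gamma(x,y)\Gamma(x,y')^{\mathsf T}dx,\qquad
A_0(z)=\sum_\nu\alpha_\nu\bar\alpha_\nu^{\mathsf T}e^{2\pi i\nu\cdot z}.
$$
The kernel $A_0$ is real, symmetric and even, and has mean zero. Let $\hat T_2$ be the average of
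$$
H=r^{\mathsf T}A(y,y')r'-\tfrac12G(y)\,r^{\mathsf T}A_0(y-y')r-\tfrac12G(y')\,r'^{\mathsf T}A_0(y-y')r'\tag{7}
$$
over all $n^2$ pairs with $(y,r)$ in the third batch and $(y',r')$ in the fourth. The last two terms have mean zero. They turn the most singular part of the first term into a product of differences.

**Lemma 4.** The estimator $\hat T_2$ satisfies
$$
\mathbb E(\hat T_2-T_2)^2\lessapprox\Lambda^{-4s}+\varepsilon^2+n^{-2}\big(\sigma^4S_4+\tau^4S_6+\rho^{4s-8}S_8\big).
$$

For the cubic term, let $\hat D_1,\hat D_2,\hat D_3$ be the estimators (5) from the last three batches, and put $\hat T_3=\int G\hat D_1\hat D_2\hat D_3$.

**Lemma 5.** The estimator $\hat T_3$ satisfies
$$
\mathbb E(\hat T_3-T_3)^2\lessapprox\rho^{2s}\Lambda^{-4s}+\varepsilon^2+\varepsilon^4\rho^{2s}S_4+\varepsilon^6S_2S_4.
$$

The proofs of Lemmas 3–5 are given in the Appendix.

## 5 Upper bound of the statistical error

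**Theorem 1.** Assume **A1**–**A4**, and fix $h\le h_0$. For (EM) and (UBU), there is an estimator computed from the record such that, for all large $N$,
$$
\sup_{u\in\mathcal U}\mathbb E\big[(\hat\theta-\theta(u))^2\big]\le C(\log N)^C\,\Psi(N,\sigma).
$$

*Proof of Theorem 1. Third-order correction of the reconstructed potential.*

By Lemma 2, we may work with five batches of size $n\asymp N$. We clip all estimates to the bounded range of their targets, so the exceptional events of Lemmas 2 and 3 are negligible.

The numerator and denominator of $\theta(u)$ each equal a known constant plus an integral $I(u)=\int Fe^{-u}$, where $F\in C^s$ is supported inside $Q$. The denominator is bounded below, so it suffices to estimate $I(u)$.

If $d\le2$, then $\rho^s\le\varepsilon$, and $I(\hat u)$ has the required accuracy by Lemma 3. Let $d\ge3$ and put $G=Fe^{-\hat u}$. Then
$$
I(u)=\int G-T_1+\tfrac12T_2-\tfrac16T_3+\mathcal O(\|D\|_\infty^4).
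$$
By (2) and (6), the square of the remainder is $\lessapprox\rho^{8s}\le\delta^{4s}$.

1. *Estimate for $T_1$.* Choose a bounded function $J$ on $Q$ with $\partial_1J=-G$. Then $T_1=\int J\,\partial_1D$. The average of $J(y_i)\,r_i\cdot\mathbf e_1$ over the third batch is unbiased, with variance $\lessapprox\tau^2/n=\varepsilon^2$.

2. *Estimate for $T_2$.* Take $\Lambda=1/\delta$ in Lemma 4. Since $\rho^{4s-8}\le\rho^{2s-2}\le\tau^2\le1$, the error is
$$
\lessapprox\delta^{4s}+\varepsilon^2+n^{-2}\delta^{4-d}\big(\sigma^4+\tau^4\delta^2+\rho^{4s-8}\delta^4\big).
$$
The contribution of $\sigma^4$ is at most $\delta^{4s}$, because $\delta\ge\delta_1$. If $\tau=\sigma$, the other two terms in the bracket are at most $\sigma^4$. If $\tau>\sigma$, then $\tau=\rho^{s-1}$ and $\delta\ge\rho^2$, so the second term is at most the third. In that case $n^{-2}\rho^{4s-8}=\delta_0^{d+4s-8}$, so the third also contributes at most $\delta^{4s}$.

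3. *Estimate for $T_3$.* Take $\Lambda=\rho^{-1/2-t}$ in Lemma 5, so that $\rho^{2s}\Lambda^{-4s}=\delta^{4s}$. If $d=3$, then $S_4\le C$ and $\varepsilon^2S_2\lessapprox1$, so the other terms are $\lessapprox\varepsilon^2$. If $d\ge4$, then
$$
\frac{\varepsilon^4\rho^{2s}S_4}{\delta^{4s}}\lessapprox\rho^{\frac{3d}2+2s-2-t(d+4s-4)},\qquad
\frac{\varepsilon^6S_2S_4}{\delta^{4s}}\lessapprox\rho^{2d+2s-3-t(2d+4s-6)}.
$$
Since $t\le t_0$ and $s\ge3$, we have $t(d+4s-4)\le d+4$ and $t(2d+4s-6)\le2d$. Both exponents are therefore positive.

The total error is $\lessapprox\varepsilon^2+\delta^{4s}\asymp\Psi(N,\sigma)$. ∎

## 6 Lower bound of the statistical error

### 6.1 Construction of indistinguishable potentials

Replacing $f$ by $-f$ if necessary, choose an open ball $O$, with closure in the interior of $Q_0$, on which $f-\theta(0)\ge c$. The derivative of $\theta$ at $u$ in direction $g$ is $-\pi_u((f-\theta(u))g)$. Hence
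$$
\theta(u)-\theta(u+g)\ge c\int g\tag{8}
$$
whenever $g\ge0$ is supported in $O$ and $\|u\|_\infty+\|g\|_\infty$ is small.

We use Le Cam's method with two priors [20] in the following form.

**Lemma 6.** Assume **A1**–**A3**. Let $u^0,u^1$ be Gaussian fields supported in $Q_0$ and depending on $N$. Put $\bar u^i=\mathbb Eu^i-\frac12\operatorname{Var}u^i$. Suppose that, as $N\to\infty$:

1. $\|u^i\|_{C^s}\to0$ in probability and $\|\bar u^i\|_\infty\to0$;
2. for some $L\in[0,1]$, values at distance greater than $CL$ are independent, and $\operatorname{Var}u^i\le CL^{2s}$;
3. $\bar u^1-\bar u^0$ has one sign and is supported in $O$, and $\Delta=\int|\bar u^1-\bar u^0|$ satisfies $L^{s+d/2}=o(\Delta)$;
4. the laws of the record under the two priors are within $1/2$ in total variation.

Then $\mathcal R(N,h,\sigma)\ge c\Delta^2$ for large $N$, with $c$ independent of $h$.

The proof is in the Appendix. We next construct two fields with different variances whose gradients have the same law at each point.

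Let $W,W'$ be independent smooth stationary centered Gaussian fields with variance $1$ and dependence range $1$. Such fields are obtained by convolving white noise with a smooth bump. Let
$$
\chi(x)=\exp\Big(-\frac1{r_0^2-|x-x_0|^2}\Big)
$$
on a ball $B(x_0,r_0)$ with closure in $O$, and let $\chi=0$ elsewhere. With $\omega=\sqrt3\log\chi$, both $\chi\cos\omega$ and $\chi\sin\omega$ extend smoothly by zero. For $0<\lambda\le1$, define
$$
\begin{aligned}
w^1(x)&=\lambda^s\chi(x)W(x/\lambda),\\
w^0(x)&=\tfrac12\lambda^s\chi(x)\big[\cos\omega(x)\,W(2x/\lambda)+\sin\omega(x)\,W'(2x/\lambda)\big].
\end{aligned}\tag{9}
$$

**Lemma 7.** The fields (9) have dependence range at most $\lambda$, and $\mathbb E|\nabla^jw^i|^2\le C\lambda^{2s-2j}$ for $j\le s$. Their variances differ by $\frac34\lambda^{2s}\chi^2$. For every $x$, the vectors $\nabla w^0(x)$ and $\nabla w^1(x)$ have the same law.

*Proof of Lemma 7. Matching of the gradient covariances.*

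Only the last claim needs a calculation. By stationarity, $W(x)$ and $\nabla W(x)$ are uncorrelated. Let $\Sigma=\operatorname{Cov}\nabla W(0)$. Then
$$
\begin{aligned}
\operatorname{Cov}\nabla w^1&=\lambda^{2s-2}\chi^2\Sigma+\lambda^{2s}\nabla\chi\nabla\chi^{\mathsf T},\\
\operatorname{Cov}\nabla w^0&=\lambda^{2s-2}\chi^2\Sigma+\tfrac14\lambda^{2s}\big(\nabla\chi\nabla\chi^{\mathsf T}+\chi^2\nabla\omega\nabla\omega^{\mathsf T}\big).
\end{aligned}
$$
These agree because $\chi\nabla\omega=\sqrt3\,\nabla\chi$. ∎

The rotation by $\omega$ is in the spirit of Nash's spirals [21]. Without it, the cutoff would make the two fields distinguishable from isolated gradients.

### 6.2 Fixed time step

**Theorem 2.** Assume **A1**–**A3**, and fix $h\le h_0$. For (EM) and (UBU), all $\sigma\in[0,1]$ and all large $N$,
$$
\mathcal R(N,h,\sigma)\ge c(\log N)^{-C}\,\Psi(N,\sigma).
$$

*Proof of Theorem 2. Four pairs of priors.*

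It suffices to treat the largest term in (1). By Lemma 2, condition 4 of Lemma 6 holds if scattered samples of size $n=\lceil CN\rceil$ are within $1/4$ in total variation. We bound the relative entropy conditionally on the points $y_i$ and apply Pinsker's inequality. For the last two terms of (1) we may take $\sigma=0$, since adding noise decreases total variation.

Put $a=(\log n)^{-3}$ and $\ell_0=n^{-1/d}$. Each random field below has $\mathcal O(\log n)$ scales, all at least $n^{-C}$. By Gaussian tail bounds and a union bound, each scale contributes $\mathcal O(a\sqrt{\log n})$ to the $C^s$ norm with probability tending to one. This gives condition 1.

**1. The term $\sigma^2/n$.** Take the deterministic fields $u^0=0$ and $u^1=c\sigma n^{-1/2}\chi$. The relative entropy is $\mathcal O(c^2)$, and Lemma 6 applies with $L=0$.

**2. The term $\delta_1^{4s}$.** If this term is largest, then $d\ge4s+4$ and $\delta_1\ge\delta_0$. Take $u^i=aw^i$ with $\lambda=c\delta_1$.

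Call two sample points a *close pair* if their distance is at most $\lambda$. The probability that three points lie in a ball of radius $5\sqrt d\,\lambda$ is $\mathcal O(n^3\lambda^{2d})$, which tends to zero since $d>4s-4$. Outside this event, the data split into independent single points and close pairs.

By Lemma 7, single points contribute no relative entropy. A close pair has covariance $\sigma^2I+\mathcal O(\lambda^{2s-2})$ under both priors, and both covariances are at least $\sigma^2I$. It therefore contributes $\mathcal O(\lambda^{4s-4}/\sigma^4)$. The expected total is at most
$$
Cn^2\lambda^{d+4s-4}\sigma^{-4}=Cc^{d+4s-4}.
$$
For small $c$, Lemma 6 applies with $L=\lambda$ and $\Delta\asymp a^2\lambda^{2s}$, since $d>2s$.

**3. The term $n^{-1-(2s-2)/d}$.** Let $\ell=c\ell_0$. Let $(\psi_z)_{z\in\ell\mathbb Z^d}$ be a smooth nonnegative partition of unity, obtained by scaling and translating one compactly supported function. With independent standard Gaussian variables $\xi_z$, put
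$$
u^i=a\sum_{z\in O}\big(\ell^s\xi_z+\beta\chi(z)\mathbf 1_{\{i=1\}}\big)\psi_z,\qquad \beta=\frac{\ell^{s-1}}{\sqrt n\,\log^2n}.
$$
The mean has $C^s$ norm $\mathcal O(\beta\ell^{1-s})=o(1)$, because $\sum_z\psi_z=1$ and $\chi$ is Lipschitz.

Join two grid points if the supports of their functions contain a common sample point. A component of diameter greater than $C\ell\log n$ requires a chain of $j=\lceil\log n\rceil$ distinct sample points at consecutive distances $\mathcal O(\ell)$. The expected number of such chains is at most $n(Cn\ell^d)^{j-1}$, which tends to zero for small $c$. We may thus assume that all components have diameter at most $C\ell\log n$.

Let $z^*$ be a fixed representative of the component of $z$. Since $\sum_z\nabla\psi_z=0$, replacing the coefficient $\chi(z)$ by $\chi(z)-\chi(z^*)$ changes no observed gradient. The new coefficients vanish for $z\notin O$ and are $\mathcal O(\ell\log n)$. There are $\mathcal O(n)$ of them, so the relative entropy is at most
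$$
Cn\,\beta^2\ell^{-2s}(\ell\log n)^2=o(1).
$$
Lemma 6 applies with $L=\ell$ and $\Delta\asymp a\beta$.

**4. The term $\delta_0^{4s}$.** If this term is largest, comparison with the previous one gives $d\ge2s+2+4st_0$. This forces $d>4s-8$. Indeed, otherwise $t_0\ge d/(8s)$, and the inequality would give $d\ge4s+4$. In particular $t_0>1/2$.

Take $\lambda=c\delta_0=c\ell_0^{1+t_0}$. Then $n^3\lambda^{2d}\to0$, so we may again assume that no ball of radius $5\sqrt d\,\lambda$ contains three sample points.

We add a field that hides the Hessian. Let $\psi$ be smooth, equal to $1$ on $[-2,2]^d$ and supported in $[-3,3]^d$. Let $\ell$ run through the numbers $2^j\lambda\le\ell_0$, $j\ge0$, and put
$$
w_*(x)=\sum_\ell\ \sum_{z\in\ell\mathbb Z^d\cap O}\ell^s(\psi P_{\ell,z})\Big(\frac{x-z}{\ell}\Big),\qquad u^i=a(w_*+w^i).
$$
The polynomials $P_{\ell,z}$ are independent of each other and of $w^i$. Each has the form $P(x)=\xi\cdot x+\frac12x^{\mathsf T}\Xi x$, where $\Xi$ is symmetric and all free entries of $\xi$ and $\Xi$ are independent standard Gaussian variables.

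Consider a close pair $\{y,y'\}\subset\operatorname{supp}\chi$. Let $R$ be the distance from $y$ to the nearest third sample point. Choose the largest level $\ell$ with $4\sqrt d\,\ell<R$, and the grid point $z$ of that level nearest to $y$. Such a level exists, and $\ell\ge\min\{R,\ell_0\}/(8\sqrt d)$. The corresponding term of $w_*$ has $\psi=1$ near both points and vanishes near every other sample point.

Reveal all coefficients of $w_*$ except those selected in this way. The selection depends only on the sample points, and revealing them can only increase the relative entropy. After subtracting the revealed terms, the data split into independent single points and close pairs. By Lemma 7, only pairs inside $\operatorname{supp}\chi$ can have different laws under the two priors.

For such a pair, express the two remaining gradients $g,g'$ in the coordinates
$$
\Big(\frac{g}{a\ell^{s-1}},\ \frac{g'-g}{a\ell^{s-2}|y'-y|}\Big).
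$$
The selected polynomial contributes $\big(\xi+\Xi(y-z)/\ell,\ \Xi e\big)$, where $e=(y'-y)/|y'-y|$. Its covariance is bounded below by a fixed multiple of $I_{2d}$, because $\xi$ is independent of $\Xi$, $\operatorname{Cov}(\Xi e)\succeq\frac12I_d$, and $(y-z)/\ell$ is bounded. By Lemma 7, the field $w^i$ adds a covariance of size $\mathcal O((\lambda/\ell)^{2s-4})$. The relative entropy of the pair is therefore $\mathcal O((\lambda/\ell)^{4s-8})$.

Given $y,y'$, we have $\mathbb P(R\le x\ell_0)\le Cx^d$ for $x>0$. Since $d>4s-8$, it follows that $\mathbb E\min\{R,\ell_0\}^{8-4s}\le C\ell_0^{8-4s}$. The expected total relative entropy is thus at most
$$
Cn^2\lambda^d(\lambda/\ell_0)^{4s-8}=Cc^{d+4s-8}.
$$
Choose $c$ small and apply Lemma 6 with $L=\ell_0$ and $\Delta\asymp a^2\lambda^{2s}$. Condition 3 holds because, in the present case, $\delta_0^{2s}\ge\ell_0^{s-1+d/2}$. ∎

**Remark.** If the values $U(X_k)$ were also recorded, the first procedure of Lemma 2 and ordinary Monte Carlo integration would give the error $\mathcal O(1/N)$ in every dimension. The slower rates are the price of recording gradients only.

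### 6.3 Arbitrary time step

**Theorem 3.** Assume **A1**–**A3** and $d>2s$. For (EM) and (UBU), all $h\le h_0$, all $\sigma\in[0,1]$ and all large $N$,
$$
\mathcal R(N,h,\sigma)\ge c(\log N)^{-C}h^{6s}N^{-8s/d}+c\,(1+Nh)^{-\frac{d+2s}{d-1}},
$$
with constants independent of $h$. If $s=3$ and $d\ge145$, then $\inf_{h\le h_0}\mathcal R(N,h,\sigma)\ge N^{-1+c}$ for some $c>0$ and all large $N$.

*Proof of Theorem 3. Absence of close pairs and unvisited cells.*

For the first term we may assume $h\ge1/N$, since otherwise the second term dominates. Take $u^i=(\log N)^{-3}w^i$ with $\lambda=ch^{3/2}N^{-2/d}$. By Lemma 7, the two priors generate the same law until a query falls within distance $\lambda$ of an earlier one. By (3), this happens with probability at most $CN^2\lambda^dh^{-3d/2}$, which is below $1/2$ for small $c$. Lemma 6, with $L=\lambda$, gives the first term.

For the second term, let $\ell=c_1(1+Nh)^{-1/(d-1)}$, and consider the cells of the grid $\ell\mathbb Z^d$ contained in $O$. There are at least $c\ell^{-d}$ of them. In each, place a rescaled nonnegative bump of height $c_2\ell^s$, multiplied by an independent uniform sign $\kappa_j$. For small $c_2$ the sum $u$ belongs to $\mathcal U$, and (8) applies.

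By Lemma 1, the polygon through $X_0,\dots,X_N$ has expected length at most $CNh$. The expected number of visited cells is therefore at most
$$
C(1+Nh/\ell)\le Cc_1^{d-1}\ell^{-d}.
$$
For small $c_1$, at least half of the cells are unvisited on average.

Given the record, the signs of the unvisited cells are independent, uniform, and independent of the other signs. By (8), changing one of them from $+1$ to $-1$ increases $\theta$ by at least $c\ell^{s+d}$. Bessel's inequality gives
$$
\mathbb E\operatorname{Var}(\theta\mid\text{record})\ge\mathbb E\sum_{j\text{ unvisited}}\mathbb E[\theta\kappa_j\mid\text{record}]^2\ge c\ell^{2s+d}.
$$
The left side is the Bayes risk, so this proves the second term.

Finally, let $s=3$ and $h=N^{-\beta}$. The two exponents are $18\beta+24/d$ and $(1-\beta)(d+6)/(d-1)$. The first increases in $\beta$. The second decreases and equals $1$ at $\beta=7/(d+6)$. Their minimum is therefore bounded away from $1$ when $\frac{126}{d+6}+\frac{24}{d}<1$, that is, when $d\ge145$. ∎

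## 7 Conclusion

We have determined, up to logarithms, the least statistical error that can be obtained from one run of the Euler–Maruyama or UBU integrator at a fixed time step. The answer (1) depends on the dimension, the smoothness and the noise level, but not on the strong order.

Two questions remain. The first is the sharp rate when $h$ decreases polynomially in $N$, so that consecutive iterates supply additional close pairs. The second is the extension of the upper bound to potentials that are also unknown in the tails.

## Appendix: Additional proofs for Sections 3 to 6

*Proof of Lemma 1. Lyapunov condition.*

As in [22], take
$$
\mathcal H(x,v)=\tfrac12|v|^2+U(x)+\tfrac\gamma2x\cdot v+\tfrac{\gamma^2}4|x|^2+C.
$$
For large $C$, this function is at least $1$ and comparable to $1+|z|^2$. Its Hessian is bounded. For the drift $\mathbf b(z)=(v,-\nabla U(x)-\gamma v)$,
$$
\nabla\mathcal H\cdot\mathbf b=-\tfrac\gamma2\big(|v|^2+x\cdot\nabla U\big)\le-c\mathcal H+C.
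$$
For both integrators, the increment $Z_{k+1}-Z_k$ has conditional mean $h\mathbf b(Z_k)+\mathcal O(h^2(1+|Z_k|))$ and conditional second moment at most $Ch+Ch^2|Z_k|^2$. Taylor's formula gives the claim for small $h$. ∎

*Proof of Lemma 2. Comparison of a run with a scattered sample.*

1. Let $m_k=\min_Qq_k$. Accept the pair $(X_k,b_k-\nabla U_*(X_k))$ with probability $m_k\mathbf 1_Q(X_k)/q_k(X_k)$. Given the past and acceptance, the pair has the law in Definition 3. The successive accepted pairs of an infinitely continued run are therefore independent with this law. It remains to count them.

   By Lemma 1, there are a ball $K$ and constants $\vartheta<1<B$ with
$$
\mathbb E[\mathcal H(Z_{k+1})\mid Z_k]\le\vartheta B^{\mathbf 1_K(Z_k)}\mathcal H(Z_k).
$$
If $L_N$ counts the visits to $K$ before time $N$, then $\vartheta^{-N}B^{-L_N}\mathcal H(Z_N)$ is a supermartingale. Hence $\mathbb P(L_N\le cN)\le C(\vartheta B^c)^N$, which is exponentially small for small $c$.

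   Condition on the history up to $Z_k\in K$. The mean of $q_{k+2}$ then has bounded second moment, so step $k+2$ is accepted with probability at least $c$. Azuma's inequality, applied separately to even and odd $k$, gives at least $cN$ acceptances before time $N$, except with probability $Ce^{-cN}$.

2. Let $\kappa$ be the bound in (3). At step $k$, with probability $q_k(Q^c)$, draw $X_k$ from $q_k$ conditioned on $Q^c$. There $u$ vanishes, so $b_k$ can be simulated. Otherwise, read unused pairs $(y_i,g_i)$, accepting each with probability $q_k(y_i)/\kappa$, until one is accepted. Set $X_k=y_i$ and $b_k=g_i+\nabla U_*(y_i)$. Draw the remaining variables from their conditional law, which does not involve $u$.

   With an unlimited supply of pairs, this reproduces the run exactly. Each step reads $q_k(Q)\cdot\kappa/q_k(Q)=\kappa$ pairs on average. By Markov's inequality, $10\kappa(N+1)$ pairs suffice with probability at least $9/10$. ∎

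*Proof of Lemma 3. Two-stage reconstruction of the potential.*

All choices are made from a countable $C^1$-dense subset of $\mathcal U$, which ensures measurability.

With overwhelming probability, the first batch satisfies $|\eta_i|\le\sigma\log n$ for all $i$, and every point of the torus is within $\ell=n^{-1/d}\log^2n$ of a sample point. Choose $\hat u_0\in\mathcal U$ with $|g_i-\nabla\hat u_0(y_i)|\le2\tau\log n$ for all $i$. On a cube of side $C\ell$ with $C$ large, a polynomial of degree $s-2$ is bounded by twice its maximum over the sample points in that cube, by Markov's polynomial inequality. Applying this to the Taylor polynomials of $\nabla(u-\hat u_0)$ gives
$$
\|\nabla(u-\hat u_0)\|_\infty\le C(\tau\log n+\ell^{s-1})\lessapprox\tau.
$$

Form (5) from $\hat u_0$ and the second batch, with $\Lambda=1/\rho$. Its bias is $\mathcal O(\rho^s)$ uniformly, by Jackson's inequality. By (4) and Bernstein's inequality, its fluctuation at a fixed $x$ is, with overwhelming probability,
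$$
\lessapprox\varepsilon\sqrt{S_2}+\frac{\tau S_1}{n}\lessapprox\varepsilon+\rho^s+\frac{\rho^{2s-1}}{\tau}\lessapprox\varepsilon+\rho^s.
$$
The fluctuation is a trigonometric polynomial of degree $\mathcal O(1/\rho)$. A union bound over a grid of mesh $c\rho$ therefore makes the estimate uniform in $x$.

Choose $\hat u\in\mathcal U$ whose uniform distance to $\hat u_0+\hat D$ is within $\rho^s$ of the infimum. Then $\|u-\hat u\|_\infty\lessapprox\rho^s+\varepsilon$. For $d\ge2$ we have $\varepsilon\le\rho^s$, and (6) follows by interpolation with $\|D\|_{C^s}\le2M$. ∎

*Proof of Lemma 4. Error of the quadratic estimator.*

Put $E=D-\Pi D$. Its frequencies satisfy $|\nu|\ge\Lambda$, and $\|D\|_{H^s}\le C$. Hence
$$
\|E\|_2\le C\Lambda^{-s},\qquad \Big|\int gE\Big|\le C\Lambda^{-2s}\|g\|_{H^s}.\tag{10}
$$
The mean of (7) is $\int G(\Pi D)^2$. It differs from $T_2$ by $2\int GDE-\int GE^2=\mathcal O(\Lambda^{-2s})$.

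By the Hoeffding decomposition and the symmetry of $H$,
$$
\operatorname{Var}\hat T_2\le\frac2n\,\mathbb E\big[\mathbb E[H\mid y,r]^2\big]+\frac1{n^2}\,\mathbb EH^2.
$$
The kernels $A$ and $A_0$ define bounded operators on $L^2$, uniformly in $\Lambda$, and $\mathbb E[|r|^2\mid y]\lessapprox\tau^2$. The first term is therefore $\lessapprox\tau^4/n\le\varepsilon^2$.

For the second term, put $A_1(y,y')=A(y,y')-\frac12(G(y)+G(y'))A_0(y-y')$. Then
$$
H=r^{\mathsf T}A_1r'-\tfrac12\big(G(y)r-G(y')r'\big)^{\mathsf T}A_0(y-y')\,(r-r').
$$
By (6), both $\nabla D$ and $G\nabla D$ have Lipschitz constant $\lessapprox\rho^{s-2}$. Writing $|z|$ for the distance on the torus, we get
$$
\mathbb EH^2\lessapprox\tau^4\|A_1\|_2^2+\int|A_0(z)|^2\big(\sigma^4+\rho^{4s-8}|z|^4\big)\,dz.
$$

Parseval's identity gives $\int|A_0|^2\le CS_4$. Next, $|z|^2$ is comparable to $\sum_j|1-e^{2\pi iz_j}|^2$. Multiplication by this function acts on Fourier coefficients as the discrete Laplacian, up to sign. The discrete Laplacian of $\alpha_\nu\bar\alpha_\nu^{\mathsf T}$ is $\mathcal O(\langle\nu\rangle^{-4})$ and vanishes for $|\nu|>3\Lambda$. Thus $\int|A_0|^2|z|^4\le CS_8$.

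It remains to show $\|A_1\|_2^2\le CS_6$. The terms of $A$ that contain the first summand of $\Gamma$ have bounded $L^2$ norm. After removing them, $A(y,y')-G(y')A_0(y-y')$ has the Fourier coefficients
$$
\hat G(\mu)\,\alpha_\nu(\bar\alpha_{\nu+\mu}-\bar\alpha_\nu)^{\mathsf T},\qquad\nu,\mu\in\mathbb Z^d.
$$
We have $|\alpha_{\nu+\mu}-\alpha_\nu|\le C\langle\mu\rangle^2\langle\nu\rangle^{-2}$. This follows from the mean value theorem if $|\mu|\le|\nu|/2$, and from boundedness otherwise. The squared norm is therefore at most $C\|G\|_{H^2}^2S_6$. Since $A(y',y)=A(y,y')^{\mathsf T}$, the same bound holds with $G(y)$ in place of $G(y')$. Averaging the two completes the proof. ∎

*Proof of Lemma 5. Error of the cubic estimator.*

The mean of $\hat T_3$ is $\int G(\Pi D)^3$, and
$$
D^3-(\Pi D)^3=3D^2E-3DE^2+E^3.
$$
By (6), $\|GD^2\|_{C^s}\lessapprox\rho^s$. Since $\Pi$ is uniformly bounded on $L^\infty$, also $\|E\|_\infty\lessapprox\rho^s$. By (10), the bias is $\lessapprox\rho^s\Lambda^{-2s}$.

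Write $\hat D_j=\Pi D+\zeta_j$, with independent centered $\zeta_j$. By (4), the covariance operator of $\zeta_j$ is bounded, up to logarithms, by $\varepsilon^2$ times the Fourier multiplier $c_\nu=\langle\nu\rangle^{-2}\mathbf 1_{|\nu|\le2\Lambda}$. Tensor products preserve the order of positive operators, so for $j=1,2,3$,
$$
\mathbb E\Big(\int g\,\zeta_1\cdots\zeta_j\Big)^2\lessapprox\varepsilon^{2j}\sum_{\nu_1,\dots,\nu_j}c_{\nu_1}\cdots c_{\nu_j}\,|\hat g(\nu_1+\dots+\nu_j)|^2\le\varepsilon^{2j}\|g\|_2^2\,\|c^{*j}\|_\infty.
$$
By Young's inequality, the three convolution norms are at most $1$, $S_4$ and $S_2S_4$. Expanding $\hat T_3$ and taking $g=G(\Pi D)^{3-j}$ gives the stated bound. ∎

*Proof of Lemma 6. Reduction to a testing problem.*

Since $u^i$ is Gaussian, $\mathbb Ee^{-u^i}=e^{-\bar u^i}$. By condition 2, for bounded $F$,
$$
\operatorname{Var}\int_QFe^{-u^i}\le CL^{2s+d}.
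$$
Apply this to the numerator and denominator of $\theta$. By Chebyshev's inequality and condition 3, $\theta(u^i)-\theta(\bar u^i)=o(\Delta)$ in probability. By (8), the gap $\Delta'=|\theta(\bar u^1)-\theta(\bar u^0)|$ is at least $c\Delta$.

Given an estimator $\hat\theta$, guess the index $i$ for which $\theta(\bar u^i)$ is nearer to $\hat\theta$. By condition 4, this guess is wrong with probability at least $1/4$ under one of the priors. Under that prior, with probability at least $1/4-o(1)$, we have both $u^i\in\mathcal U$ and $|\hat\theta-\theta(u^i)|\ge\Delta'/4$. The worst-case mean square error over $\mathcal U$ is therefore at least $c\Delta^2$. ∎
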